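\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pd}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Sh}{\hat{\Sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{The Price of Separating Control and State Estimation under Zero-Mean Wasserstein Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear-quadratic-Gaussian control, one Kalman filter serves every quadratic cost. Wasserstein distributionally robust designs lose this property, because their filters are tuned to the cost. This paper determines how much must be paid to recover it. We consider linear systems over a horizon $T$ with independent zero-mean noises whose laws lie in Wasserstein balls around Gaussian nominal laws. The price of an estimator is its largest ratio, over all costs, to the minimax value. For state estimation with an unknown weighting matrix, the worst-case price is of order $\sqrt{n_x}$, where $n_x$ is the state dimension. For control, let $n$ be the larger of the state and output dimensions. We show that a single Kalman filter, followed by the standard regulator gain, is within a factor $O(\min\{n,\sqrt n\log^{5/2}(2T)\})$ of the best nonlinear policy for all quadratic costs at once. No estimator, linear or not, guarantees a smaller order than $\sqrt n$, and standard robust filters can lose a factor $n/4$. For isotropic nominal covariances and radii of at most $\kappa$ standard deviations, the worst-case price over all dimensions and horizons is exactly $(\Lambda+1)^2/(4\Lambda)$ with $\Lambda=(1+\kappa)^2$. The nominal Kalman filter attains this value.
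\end{abstract}

\section{Introduction}

The linear-quadratic-Gaussian (LQG) method owes much of its usefulness to the separation principle \cite{ks}. The principle has two halves. The regulator is designed without knowing the noise statistics, and the estimator is designed without knowing the cost. The second half lets one navigation filter feed several controllers, and lets an engineer retune a controller without changing the filter.

Distributionally robust (DR) methods replace the noise laws by ambiguity sets, often Wasserstein balls. Jang, Hakobyan and Yang \cite{jhy} combined DR control (DRC) and DR state estimation (DRSE) in one algorithm. Their regulator gains do not depend on the estimator. Their estimator, however, minimizes an error weighted by matrices from the control Riccati equation. The exact minimax controller of Ta\c{s}kesen et al.\ \cite{tikk} has the same feature, since its filter is built from least favorable covariances that change with the cost. This leaves a basic question: \emph{how well can a DR state estimator perform if it is designed without knowing the cost?}

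We answer this question for independent zero-mean noises in Wasserstein balls around Gaussian nominal laws. The difficulty is that a Wasserstein adversary can spend its budget on one direction or spread it over many. A cost that weights few directions therefore faces much stronger noise per direction than a cost that weights all of them.

Our main result is a cost-independent Kalman filter whose price is $O(\sqrt n\log^{5/2}(2T))$. The constant is absolute. It does not depend on the system matrices, the nominal covariances or the radii, and no stability or observability condition is needed. The filter comes from a fixed point of a covariance inflation rule. Averaging the filters produced by polynomially many steps of that rule gives the same guarantee. For the estimation problem alone, a determinant maximization gives the price $5\sqrt{n_x}$ for every horizon.

Two lower bounds hold for all measurable estimators. The first shows that the order $\sqrt n$ is unavoidable, even if the regulator gain may be redesigned around the estimator. The second gives the exact worst-case price as a function of the radius when the nominal covariances are isotropic. It shows that, when the dimension and horizon are unrestricted, no cost-independent robust filter has a better worst-case guarantee than the ordinary Kalman filter.

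\subsection{Related work}

Wasserstein DRC with partial observations is treated through a penalty approximation in \cite{hy,jhy}, and exactly in \cite{tikk,tikk2}. Temporally correlated noise is studied in \cite{nklf}, and the loss of a DR controller under the true law in \cite{mb}. Minimax estimators and filters are developed in \cite{snkm,nskm,khmh,ahk}. Each of these works fixes the cost or the error criterion before the design. We are not aware of an earlier guarantee for one Wasserstein DR filter over all costs, or of a lower bound for such filters.

Several of our tools are classical. Determinant maximization as a way to control all directions at once goes back to Kiefer and Wolfowitz \cite{kw} and Lewis \cite{lewis}. The square root comes from a balance between small and large tasks, as in universal set cover \cite{jia}. We also use the Rademacher--Menshov dyadic argument, the low rank of Hankel blocks of state-space operators \cite{dv}, and online gradient ascent \cite{zin}. The upper bound in Theorem~\ref{thm:radius} is a filtering form of the Kantorovich bound for wrongly weighted least squares \cite{tukey}. The new part of that theorem is that no estimator improves on it.

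\section{Problem setup}

Consider the discrete-time system
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,\qquad t=0,\dots,T-1,
\end{equation}
with $x_t\in\mathbb R^{n_x}$ and $y_t\in\mathbb R^{n_y}$, and let $n:=\max\{n_x,n_y\}$. We list the uncertainties in order of appearance as $m:=2T+1$ blocks,
\[
\omega=(\omega_1,\dots,\omega_m):=(x_0,v_0,w_0,\dots,v_{T-1},w_{T-1}).
\]
Let $W_2$ be the type-2 Wasserstein distance for the Euclidean norm.

\begin{assumption}\label{as:amb}
The ambiguity set $\cD$ consists of the product laws $\Pd_1\times\dots\times\Pd_m$ in which each $\Pd_i$ has zero mean and $W_2(\Pd_i,\cN(0,\Sh_i))\le\theta_i$. Here $\theta_i\ge0$ and $\Sh_i\succeq0$, with $\Sh_i\succ0$ for the measurement noises.
\end{assumption}

A \emph{model} is a system \eqref{eq:sys} together with such a set $\cD$. If $\theta_i=0$, we regard $\omega_i$ as an element of the range of $\Sh_i$. Thus $\Sh_i+\eps\theta_i^2I\succ0$ for all $i$ and all $\eps>0$.

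\textbf{Notation.} Block diagonal always refers to the blocks of $\omega$. We write $\Sh:=\operatorname{diag}(\Sh_i)$ and $\theta^2:=\operatorname{diag}(\theta_i^2I)$. Further, $\|x\|_\Theta^2:=x^\top\Theta x$, $\langle X,Y\rangle:=\Tr[X^\top Y]$, and $\|\cdot\|_F$ is the Frobenius norm. All projections are orthogonal.

\subsection{DRC and DRSE problems}

A \emph{cost} is a choice of matrices $Q_t,Q_f\succeq0$ and $R_t\succ0$. For a measurable causal output-feedback policy $\pi$, let
\[
J_c(\pi):=\sup_{\Pd\in\cD}\E_\Pd\Big[\|x_T\|_{Q_f}^2+\sum_{t=0}^{T-1}\big(\|x_t\|_{Q_t}^2+\|u_t\|_{R_t}^2\big)\Big],
\qquad J_c^*:=\inf_\pi J_c(\pi).
\]

Write $x_t=x_t^u+\xi_t$, where $x^u_{t+1}=A_tx^u_t+B_tu_t$ and $x_0^u=0$. The controller knows $x^u_t$, and hence the purified output $\eta_t:=y_t-C_tx_t^u=C_t\xi_t+v_t$. Both $\xi_t$ and $\eta_t$ are fixed linear functions of $\omega$. An \emph{estimator} $\phi$ is a sequence of measurable maps $\phi_t(\eta_0,\dots,\eta_t)$, and its state estimate is $x_t^u+\phi_t$.\footnote{The estimator uses the inputs only to remove their known effect. Otherwise the inputs could be used to communicate the cost to it.} For a weight $\Theta\succeq0$, let
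\[
J_{e,t}(\phi,\Theta):=\sup_{\Pd\in\cD}\E_\Pd\|\xi_t-\phi_t\|_\Theta^2,
\qquad J_{e,t}^*(\Theta):=\inf_\phi J_{e,t}(\phi,\Theta).
\]

\subsection{Separated designs and their price}

Let $P_t$ solve the Riccati equation $P_t=Q_t+A_t^\top P_{t+1}A_t-S_t$ with $P_T=Q_f$, where
\[
H_t:=R_t+B_t^\top P_{t+1}B_t,\qquad K_t:=-H_t^{-1}B_t^\top P_{t+1}A_t,\qquad S_t:=K_t^\top H_tK_t.
\]
By completion of squares, any policy with finite expected cost under $\Pd\in\cD$ has expected cost
\begin{equation}\label{eq:squares}
\E\|x_0\|_{P_0}^2+\sum_{t=0}^{T-1}\E\|w_t\|_{P_{t+1}}^2+\sum_{t=0}^{T-1}\E\|u_t-K_tx_t\|_{H_t}^2.
\end{equation}
The \emph{separated policy} $\pi^\phi$ applies $u_t=K_t(x_t^u+\phi_t)$. For this policy, the last sum equals $\sum_t\E\|\xi_t-\phi_t\|^2_{S_t}$. The minimax policy has this form, with an estimator that depends on the cost \cite{tikk}. We ask for one estimator that works for all costs.

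\begin{definition}[Price of separation]
The price $\rho_c(\phi)$ is the smallest $\rho\in[1,\infty]$ such that $J_c(\pi^\phi)\le\rho J_c^*$ for every cost. The price $\rho_e(\phi)$ is the smallest $\rho\in[1,\infty]$ such that $J_{e,t}(\phi,\Theta)\le\rho J^*_{e,t}(\Theta)$ for every $t$ and every $\Theta\succeq0$.
\end{definition}

In both cases the benchmark knows the cost and may be nonlinear.

\subsection{Admissible covariances and Kalman filters}

Let $\cS$ be the set of covariance matrices of the laws in $\cD$. Let $\cK$ be the set of block diagonal $\Delta\succeq0$ with $\Tr\Delta_i\le1$ for all $i$.

\begin{lemma}\label{lem:cov}
Under Assumption~\ref{as:amb}, the following hold.
\begin{enumerate}
\item[(a)] $\cS$ is compact and convex, and $\cN(0,\Sigma)\in\cD$ for every $\Sigma\in\cS$.
\item[(b)] $\Sh+\theta^2\Delta\in\cS$ for every $\Delta\in\cK$.
\item[(c)] Every $\Sigma\in\cS$ satisfies $\Sigma\preceq2(\Sh+\theta^2\Delta)$ for some $\Delta\in\cK$.
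\end{enumerate}
\end{lemma}

A linear estimator has errors $\xi_t-\phi_t=E_t\omega$, and we call $E_t$ its \emph{error matrices}. For a block diagonal $\Gamma\succ0$, the \emph{Kalman filter for $\Gamma$} is the conditional mean of $\xi_t$ under $\omega\sim\cN(0,\Gamma)$. It is computed by the usual recursion with the blocks of $\Gamma$ as covariances. The next lemma removes the cost from the problem.

\begin{lemma}\label{lem:compare}
Suppose Assumption~\ref{as:amb} holds, and let $\phi$ be linear with error matrices $E_t$. Let $\rho\ge1$. Suppose that for every $\Sigma\in\cS$ there is $\Sigma'\in\cS$ such that
\begin{equation}\label{eq:dom}
\Sigma\preceq\rho\Sigma'\qquad\text{and}\qquad E_t\Sigma E_t^\top\preceq\rho\,E_t'\Sigma'E_t'^\top
\end{equation}
for every $t$ and the error matrices $E'_t$ of every linear estimator. Then $\rho_c(\phi)\le\rho$ and $\rho_e(\phi)\le\rho$.
\end{lemma}

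Both lemmas are proved in Appendix~\ref{app:lem}.

\section{Cost-independent solutions to the DRSE and DRC problems}

We first treat estimation at a single time. We then construct one filter that handles all times together, as control requires.

\subsection{Solution to the DRSE problem}

Let $V_t(\Gamma)$ be the error covariance at time $t$ of the Kalman filter for $\Gamma$ when $\omega$ has covariance $\Gamma$. Put $k:=\lceil\sqrt{n_x}\rceil$ and consider
\begin{equation}\label{eq:maxdet}
\max_{\Sigma\in\cS}\ \log\det V_t\Big(\Sigma+\frac{2k}{n_x}(\Sh+\theta^2)\Big).
\end{equation}
The range of $V_t(\Gamma)$ is the same for all $\Gamma\succ0$, and the determinant is taken on this range. Since $V_t$ is matrix concave, \eqref{eq:maxdet} is a convex problem.

\begin{theorem}\label{thm:est}
Suppose Assumption~\ref{as:amb} holds. For each $t$, let $\Gamma^{(t)}$ be the argument of $V_t$ at a maximizer of \eqref{eq:maxdet}. Let $\phi_t$ be the time-$t$ estimate of the Kalman filter for $\Gamma^{(t)}$. Then
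\[
\rho_e(\phi)\le5\sqrt{n_x}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:est}. The bound does not involve $T$ or $n_y$. It does not imply a bound for control, because the matrix $\Sigma'$ in \eqref{eq:dom} must serve all times at once.

\subsection{A unified filter and algorithm for DRC and DRSE}

Let $h:=\lceil\log_2m\rceil+1$ and $\eps:=n^{-1/2}h^{-5/2}$. For each level $l=0,\dots,h-1$, split the block indices $1,\dots,m$ into consecutive intervals of length $2^l$, of which the last may be shorter. We denote these dyadic intervals by $\mathsf I$. The dyadic intervals of the times $0,\dots,T-1$, built in the same way, are denoted by $\mathsf J$. Intervals on different levels are counted separately.

Each $\mathsf I$ receives its own inflation budget. Let $\cK_{\mathsf I}$ consist of the elements of $\cK$ that vanish outside $\mathsf I$. For a family $D=(D_{\mathsf I})$ with $D_{\mathsf I}\in\cK_{\mathsf I}$, define the design covariance
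\begin{equation}\label{eq:Gamma}
\Gamma(D):=\Sh+\theta^2\Big(\eps I+\frac1h\sum_{\mathsf I}D_{\mathsf I}\Big).
\end{equation}

We next define the directions in which these budgets should be spent. Given $\Gamma$, write $\omega=\Gamma^{1/2}z$. Let $\cY_t$ be the row space of the map $z\mapsto(\eta_0,\dots,\eta_t)$, with $\cY_{-1}=\{0\}$. Let $q_t$ be the projection onto the innovation space $\cY_t\ominus\cY_{t-1}$, and let $q_{\mathsf J}:=\sum_{t\in\mathsf J}q_t$. Let $\one_{\mathsf I}$ be the coordinate projection onto the blocks in $\mathsf I$. For a matrix $X$, put
\[
X^{\mathsf I}:=\begin{cases}\one_{\mathsf I}X\one_{\mathsf I}&\text{if $\mathsf I$ has level $0$},\\
\one_{\mathsf I'}X\one_{\mathsf I''}+\one_{\mathsf I''}X\one_{\mathsf I'}&\text{otherwise},\end{cases}
\]
where $\mathsf I'$ and $\mathsf I''$ are the two children of $\mathsf I$, the second possibly empty. Then $X=\sum_{\mathsf I}X^{\mathsf I}$. Finally, for $\Gamma=\Gamma(D)$, define
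\begin{equation}\label{eq:Y}
G_{\mathsf I}:=\sum_{\mathsf J}\big(q_{\mathsf J}^{\mathsf I}\big)^2,\qquad
Y_{\mathsf I}(D):=\text{block diagonal part of }\ \theta^2\Gamma^{-1/2}G_{\mathsf I}\Gamma^{-1/2}.
\end{equation}
The matrix $Y_{\mathsf I}$ identifies the noise directions that the filter couples most strongly across the middle of $\mathsf I$. The inflation rule moves the budgets toward them:
\begin{equation}\label{eq:update}
D_{\mathsf I}\leftarrow\operatorname{Proj}_{\cK_{\mathsf I}}\Big(D_{\mathsf I}+\frac{\eps^2}{2n}Y_{\mathsf I}(D)\Big)\qquad\text{for all }\mathsf I.
\end{equation}
Here $\operatorname{Proj}$ gives the nearest point in Frobenius norm.

\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Input:} $A_t,C_t,\Sh_i,\theta_i$\;
\tcp{Offline stage}
Set $D=0$ and $F=mnh^3$\;
\For{$j=1,\dots,F$}{
Store $\Gamma^j=\Gamma(D)$ from \eqref{eq:Gamma}\;
Update $D$ by \eqref{eq:Y} and \eqref{eq:update}\;}
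\tcp{Online stage}
\For{$t=0,\dots,T-1$}{
Update the Kalman filters for $\Gamma^1,\dots,\Gamma^F$ with $\eta_t$\;
Output the average $\phi_t$ of their estimates\;}
\caption{Cost-independent DR filter}\label{alg}
\end{algorithm}

\begin{theorem}[Approximate separation principle]\label{thm:main}
Suppose Assumption~\ref{as:amb} holds.
\begin{enumerate}
\item[(a)] The rule \eqref{eq:update} has a fixed point $D$. The Kalman filter $\phi$ for $\Gamma(D)$ satisfies
\[
\max\{\rho_c(\phi),\rho_e(\phi)\}\le88\,\sqrt n\,h^{5/2}.
\]
\item[(b)] The estimator of Algorithm~\ref{alg} satisfies the same bound.
\item[(c)] The Kalman filter for a maximizer of $\log\det\Sigma$ over $\cS$ has both prices at most $n$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. None of these filters depends on the cost or on the matrices $B_t$. Part (a) is an existence statement. Part (b) is constructive and uses polynomially many matrix operations of polynomial size in $n$ and $T$. We have not optimized the constants, and part (c) is the better bound unless $n$ is large compared with $h^5$.

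\begin{remark}
The bounds of Theorem~\ref{thm:main} also hold if the adversary chooses the conditional law of each $\omega_i$ after seeing the earlier blocks, provided that this law has zero mean and lies in the ball. The blocks are then uncorrelated with covariance in $\cS$, and \eqref{eq:squares} remains valid. Hence the worst-case costs of linear policies and estimators are unchanged, while the benchmarks can only increase.
\end{remark}

\section{Performance limits}

We now show that the dependence on the dimension cannot be improved. We then determine the exact dependence on the radius.

\subsection{Dependence on the dimension}

\begin{theorem}\label{thm:lower}
For every $n_x\ge1$ there is a model satisfying Assumption~\ref{as:amb}, with $T=1$ and $n_y=2n_x$, in which every measurable estimator $\phi$ has
\[
\min\{\rho_c(\phi),\rho_e(\phi)\}\ge\sqrt{n_x}/6.
\]
The bound for control remains true if $u_0$ may be any affine function of $\phi_0$, chosen with knowledge of both $\phi$ and the cost. Both bounds remain true if the zero-mean constraint is dropped from $\cD$.
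\end{theorem}

The proof is given in Appendix~\ref{app:lower}. Theorems~\ref{thm:est}--\ref{thm:lower} show that the worst-case price is of order $\sqrt{n_x}$ for estimation. For control it is of order $\sqrt n$, up to the factor $h^{5/2}$. The last two sentences of Theorem~\ref{thm:lower} cover the unconstrained Wasserstein balls and the modified regulator gains of \cite{jhy}. The dependence of that paper's estimator on the cost therefore cannot be removed at a dimension-free price.

\subsection{Dependence on the radius}

Call a model \emph{$\kappa$-isotropic} if $\Sh_i=\sigma_i^2I$ and $\theta_i\le\kappa\sigma_i$ for all $i$. The system matrices and the levels $\sigma_i\ge0$ are arbitrary.

\begin{theorem}\label{thm:radius}
Suppose Assumption~\ref{as:amb} holds. Let $\kappa\ge0$, $\Lambda:=(1+\kappa)^2$ and
\[
\rho_\kappa:=\frac{(\Lambda+1)^2}{4\Lambda}.
\]
\begin{enumerate}
\item[(a)] In every $\kappa$-isotropic model, the nominal Kalman filter has both prices at most $\rho_\kappa$.
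\item[(b)] For every $\delta>0$ there is a time-invariant $\kappa$-isotropic model in which every measurable estimator has both prices at least $\rho_\kappa-\delta$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:radius}. Since $\rho_\kappa=1+\kappa^2+O(\kappa^3)$, separation is cheap for small radii. It costs less than $1\%$ at $\kappa=0.1$, and a factor $25/16$ in the worst case at $\kappa=1$. The dimension and the horizon in part (b) grow as $\delta\to0$.

\section{Examples}

We compare the guarantees with the prices of standard cost-independent filters. In these examples $A_t=B_t=I$ and $w_t=0$. Each lower bound holds for $\rho_e$, and also for $\rho_c$ by Lemma~\ref{lem:reduce} in the appendix.

Let $T=1$, $n_x=n_y=n$ and $C_0=I$. The initial state has nominal covariance $0$ and radius $1$. The measurement noise has nominal covariance $\sigma^2I$ and radius $0$. The estimator $\phi_0=gy_0$ with scalar gain $g$ has
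\[
J_{e,0}(\phi,\Theta)=(1-g)^2\lambda_{\max}(\Theta)+g^2\sigma^2\Tr\Theta.
\]
Taking $g=0$ and $g=1$ gives $J^*_{e,0}(I)\le1$ and $J^*_{e,0}(aa^\top)\le\sigma^2$ for unit vectors $a$.

\textbf{Nominal Kalman filter.} Here $g=0$. The weight $aa^\top$ shows that the price is at least $\sigma^{-2}$, which is unbounded.

\textbf{Minimax mean square error filter.} For $\Theta=I$, the criterion of \cite{nskm}, the minimax estimator has $g=1/(1+n\sigma^2)$. Indeed, this rule is Bayes for the admissible prior $\cN(0,I/n)$ and attains its worst-case risk there. For $\sigma^2=1/n$, the weight $aa^\top$ shows that its price is at least $n/4$.

\textbf{Full covariance inflation.} The Kalman filter for $\Sh+\theta^2$ has $g=1/(1+\sigma^2)$. For $\sigma=1$, the weight $I$ shows that its price is at least $n/4$.

\textbf{Uniform isotropic inflation.} Tuning a common inflation level does not help in general. Let $T=n+1$, $C_0=I$ and $C_j=e_je_j^\top$ for $j=1,\dots,n$. Let $x_0\sim\cN(0,\tau I)$ with radius $0$, and let every $v_t$ have nominal covariance $I/n$ and radius $1$. Fix one isotropic design covariance for all $v_t$. As $\tau\to\infty$, the Kalman filter averages the two readings of each coordinate. Adding unit noise along $e_j$ at each time $j\ge1$ then gives a final squared error of at least $n/4$. The estimate $\eta_0$ has worst-case squared error at most $4$. The price is therefore at least $n/16$ in the limit.

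\section{Concluding remarks}

For zero-mean Wasserstein ambiguity around Gaussian laws, the state estimator can be designed without knowing the cost. The worst-case price is of order $\sqrt{n_x}$ for estimation, and of order $\sqrt n$ for control up to a logarithmic factor in the horizon. For isotropic nominal covariances we also found the exact dimension-free price.

Three questions remain open. We do not know whether the factor $h^{5/2}$ can be replaced by one that is polylogarithmic in $n$ and independent of $T$. We have no polynomial-time method for the single filter of Theorem~\ref{thm:main}(a). Finally, our upper bounds do not cover adversaries that shift the noise means.

\appendix
\section{Proofs}

We repeatedly use the following form of the Cauchy--Schwarz inequality. For $Z\succeq0$,
\begin{equation}\label{eq:cs}
\Big(\sum_{j=1}^rX_j\Big)Z\Big(\sum_{j=1}^rX_j\Big)^\top\preceq r\sum_{j=1}^rX_jZX_j^\top.
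\end{equation}

\subsection{Proofs of Lemmas~\ref{lem:cov} and~\ref{lem:compare}}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
By \cite{gel}, a zero-mean law with covariance $\Sigma_i$ has squared distance at least
\[
\Tr\big[\Sigma_i+\Sh_i-2(\Sh_i^{1/2}\Sigma_i\Sh_i^{1/2})^{1/2}\big]
\]
from $\cN(0,\Sh_i)$, with equality for $\cN(0,\Sigma_i)$. Hence $\cS$ is the compact set on which these traces are at most $\theta_i^2$, and the Gaussian laws are admissible. It is convex because Wasserstein balls are closed under mixtures. This proves (a).

For (b), add independent noise with law $\cN(0,\theta_i^2\Delta_i)$ to the nominal noise. For (c), an optimal coupling gives $\omega_i=\hat\omega_i+d_i$, where $\hat\omega_i$ is nominal and $\E\|d_i\|^2\le\theta_i^2$. Then $\Sigma_i\preceq2\Sh_i+2\E[d_id_i^\top]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Fix $\Pd\in\cD$ with covariance $\Sigma$, and take $\Sigma'$ from \eqref{eq:dom}. The law $\Pd'=\cN(0,\Sigma')$ is admissible. Under $\Pd'$, the conditional mean $\phi'$ is a linear estimator. It minimizes every weighted error. By \eqref{eq:squares}, $\pi^{\phi'}$ also minimizes the expected cost under $\Pd'$ over all policies. These minima are at most $J^*_{e,t}(\Theta)$ and $J_c^*$, respectively.

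Apply \eqref{eq:dom} with the error matrices of $\phi'$. Each term of \eqref{eq:squares} for $(\pi^\phi,\Pd)$ is at most $\rho$ times the same term for $(\pi^{\phi'},\Pd')$. The same holds for the weighted errors. Taking the supremum over $\Pd$ proves the lemma.
\end{proof}

We record how \eqref{eq:dom} is checked for the Kalman filter for $\Gamma$. Let $N_t:=I-\sum_{s\le t}q_s$ be the projection onto $\cY_t^\perp$, so that $N_{-1}=I$. The rows of $E_t\Gamma^{1/2}$ are orthogonal to $\cY_t$. They differ from the rows of $E_t'\Gamma^{1/2}$ by elements of $\cY_t$. Thus $E_t\Gamma^{1/2}=E_t'\Gamma^{1/2}N_t$, and
\begin{equation}\label{eq:proj}
E_t\Sigma E_t^\top=E_t'\Gamma^{1/2}N_t\big(\Gamma^{-1/2}\Sigma\Gamma^{-1/2}\big)N_t\Gamma^{1/2}E_t'^\top.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:est}}\label{app:est}

\begin{proof}
Fix $t$ and $\Theta$. Let $\gamma:=2k/n_x$, let $\Sigma^0$ solve \eqref{eq:maxdet}, and let $\Gamma:=\Sigma^0+\gamma(\Sh+\theta^2)$. Write $V:=V_t(\Gamma)=LL^\top$ with $L$ of full column rank. Since $V=E_t\Gamma E_t^\top$ and $\Gamma\succ0$, we have $E_t=L\tilde E$ for some $\tilde E$. Put $M(\Sigma):=\tilde E\Sigma\tilde E^\top$, so that $M(\Gamma)=I$.

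The derivative of $V_t$ at $\Gamma$ in the direction $X$ is $E_tXE_t^\top$. The first-order condition for \eqref{eq:maxdet} and Lemma~\ref{lem:cov}(c) therefore give, for all $\Sigma\in\cS$,
\[
\Tr M(\Sigma)\le\Tr M(\Sigma^0)\le n_x,\qquad M(\Sigma)\preceq(2/\gamma)I.
\]
So $\gamma M(\Sigma)/2$ has eigenvalues in $[0,1]$ and trace at most $k$. Let $s$ be the sum of the $k$ largest eigenvalues of $\Theta^{1/2}V\Theta^{1/2}$. This matrix has the same nonzero eigenvalues as $L^\top\Theta L$, so
\begin{equation}\label{eq:kyfan}
J_{e,t}(\phi,\Theta)=\max_{\Sigma\in\cS}\Tr[L^\top\Theta L\,M(\Sigma)]\le2s/\gamma.
\end{equation}

Let $p$ project onto $k$ leading eigenvectors of $\Theta^{1/2}V\Theta^{1/2}$, and put $\Theta_k:=\Theta^{1/2}p\,\Theta^{1/2}\preceq\Theta$. Consider any linear estimator $\phi'$. The matrix $X:=E_t'^\top\Theta_kE'_t$ has rank at most $k$. Let $\Delta_i$ project onto one leading eigenvector of its diagonal block $X_{ii}$. Then $\Delta\in\cK$ and $\Tr X_{ii}\le k\langle X_{ii},\Delta_i\rangle$. Using $V\preceq E_t'\Gamma E_t'^\top$ and Lemma~\ref{lem:cov}(b), we obtain
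\[
s=\Tr[\Theta_kV]\le\langle X,\Gamma\rangle
\le\langle X,\Sigma^0\rangle+\gamma k\langle X,\Sh+\theta^2\Delta\rangle
\le(1+\gamma k)J_{e,t}(\phi',\Theta).
\]

The risk of a linear estimator is convex in the estimator and linear in $\Sigma$, and $\cS$ is compact and convex. By the minimax theorem, the infimum of $J_{e,t}(\phi',\Theta)$ over linear $\phi'$ equals the largest Bayes risk among the laws $\cN(0,\Sigma)$, $\Sigma\in\cS$. This is at most $J^*_{e,t}(\Theta)$. Together with \eqref{eq:kyfan}, we get
\[
\rho_e(\phi)\le\frac2\gamma(1+\gamma k)=\frac{n_x}{k}+2k\le3\sqrt{n_x}+2\le5\sqrt{n_x}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By \eqref{eq:proj}, we must bound the matrices $N_tZN_t$, for all $t$ at once, by a block diagonal matrix with small block traces. Three lemmas prepare this. Only the first uses the state-space structure.

\begin{lemma}\label{lem:rank}
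For every block diagonal $\Gamma\succ0$ and every $\mathsf I$, we have $\Tr G_{\mathsf I}\le2nh$.
\end{lemma}

\begin{proof}
Since $q_{\mathsf J}^{\mathsf I}$ is symmetric, it suffices to show that $\sum_{\mathsf J}\|q_{\mathsf J}^{\mathsf I}\|_F^2\le2n$ when $\mathsf J$ runs over one level. If $\mathsf I$ has level $0$, this sum is at most $\sum_{\mathsf J}\Tr[\one_{\mathsf I}q_{\mathsf J}]\le n$.

Otherwise, cut the list of blocks between the children of $\mathsf I$. Let $\one_-$ and $\one_+$ project onto all blocks before and after the cut. Let $c$ be the last time for which $v_c$ lies before the cut, with $c=-1$ if there is none. Then $\cY_c$ is contained in the range of $\one_-$, so $q_t\one_+=0$ for $t\le c$.

The outputs after time $c$ depend on the blocks before the cut only through one state vector, $\xi_c$ or $\xi_{c+1}$. Hence $\one_-\cY_{T-1}\subset\cY_c+\mathcal X$ for a subspace $\mathcal X$ of dimension at most $n_x$. If $f\in\cY_{T-1}\ominus\cY_c$, then $\one_-f$ is orthogonal to $\cY_c$. It therefore lies in $(\cY_c+\mathcal X)\ominus\cY_c$. Thus the contraction $\one_-\sum_{t>c}q_t$ has rank at most $n_x$. The $q_t$ have orthogonal ranges, so
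\[
\sum_{\mathsf J}\|q^{\mathsf I}_{\mathsf J}\|_F^2
\le2\sum_{\mathsf J}\|\one_-q_{\mathsf J}\one_+\|_F^2
\le2\sum_{t>c}\|\one_-q_t\|_F^2
=2\Big\|\one_-\sum_{t>c}q_t\Big\|_F^2\le2n_x.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:maximal}
For every block diagonal $Z\succeq0$ there is a block diagonal $\Pi$ such that $N_tZN_t\preceq\Pi$ for $t=-1,\dots,T-1$, and
\[
\Tr\Pi_i\le2\Tr Z_i+2h^2\sum_{\mathsf I\ni i}\langle G_{\mathsf I},Z\rangle\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
The set $\{0,\dots,t\}$ is a disjoint union of at most $h$ intervals $\mathsf J$. Hence $I-N_t$ is a sum of at most $h^2$ of the matrices $X_{\mathsf J,l}:=\sum_{\mathsf I\text{ of level }l}q_{\mathsf J}^{\mathsf I}$. The intervals of one level are disjoint and $Z$ is block diagonal, so
\[
X_{\mathsf J,l}ZX_{\mathsf J,l}=\sum_{\mathsf I\text{ of level }l}q^{\mathsf I}_{\mathsf J}Zq^{\mathsf I}_{\mathsf J}.
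\]
Two applications of \eqref{eq:cs} give, for every $t$,
\[
N_tZN_t\preceq2Z+2h^2\sum_{\mathsf I}\Xi_{\mathsf I},\qquad
\Xi_{\mathsf I}:=\sum_{\mathsf J}q^{\mathsf I}_{\mathsf J}Zq^{\mathsf I}_{\mathsf J}.
\]
The matrix $\Xi_{\mathsf I}\succeq0$ is supported on $\mathsf I$ and has trace $\langle G_{\mathsf I},Z\rangle$.

By the spectral theorem, $\Xi_{\mathsf I}=\sum_r\mu_rp_r$, where $\mu_r\ge0$ and $p_r$ is a projection of rank $r$ supported on $\mathsf I$. Let $p_{r,i}$ project onto the image of the range of $p_r$ in block $i$. Then $p_r\preceq\operatorname{diag}_i(p_{r,i})$ and $\Tr p_{r,i}\le r$. Hence $\Xi_{\mathsf I}$ has a block diagonal upper bound, supported on $\mathsf I$, in which each block has trace at most $\sum_rr\mu_r=\Tr\Xi_{\mathsf I}$. Summing these bounds gives $\Pi$.
\end{proof}

\begin{lemma}\label{lem:unwhiten}
Let $\Gamma=\Gamma_0+\eps\theta^2\succ0$ with $\Gamma_0\succeq0$ block diagonal, and let $\Pi\succeq0$ be block diagonal. There is a block diagonal $\Psi\succeq0$ with $\Tr\Psi_i\le4\eps\Tr\Pi_i$ for all $i$ such that
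\[
\Gamma^{1/2}X\Gamma^{1/2}\preceq(4/\eps)\Gamma_0+\theta^2\Psi
\]
whenever $0\preceq X\preceq\Pi$ and $X\preceq I/\eps$.
\end{lemma}

\begin{proof}
Let $p$ be the spectral projection of $\Pi$ for $[0,1/\eps]$. By \eqref{eq:cs},
\[
X\preceq2pXp+2(I-p)X(I-p)\preceq2p\Pi p+(2/\eps)(I-p)=:\Pi'.
\]
The matrix $\Pi'$ is block diagonal, with $\Pi'\preceq2\Pi$ and $\Pi'\preceq(2/\eps)I$. Let $U:=\Gamma^{-1/2}\Pi'\Gamma^{-1/2}$. By \eqref{eq:cs} again,
\[
\Gamma^{1/2}X\Gamma^{1/2}\preceq\Gamma U\Gamma\preceq2\Gamma_0U\Gamma_0+\theta^2\Psi,
\qquad\Psi:=2\eps^2\theta^2U.
\]
Here $\Gamma_0U\Gamma_0\preceq(2/\eps)\Gamma_0\Gamma^{-1}\Gamma_0\preceq(2/\eps)\Gamma_0$. Since $\eps\theta_i^2\Gamma_i^{-1}\preceq I$, we also have $\Tr\Psi_i\le2\eps\Tr\Pi_i'\le4\eps\Tr\Pi_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove (a) and (b) together. A bar denotes the average over the $F$ iterates in case (b). In case (a), it denotes the value at the fixed point.

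\emph{Step 1: the inflation rule.} We claim that
\begin{equation}\label{eq:equil}
\langle\overline{Y_{\mathsf I}},\Delta\rangle\le4nh^2\qquad\text{for all }\mathsf I\text{ and all }\Delta\in\cK.
\end{equation}
Since $Y_{\mathsf I}$ is supported on $\mathsf I$, we may take $\Delta\in\cK_{\mathsf I}$. By \eqref{eq:Gamma}, $\theta^2D_{\mathsf I}\preceq h\Gamma$ and $\theta^2\preceq\Gamma/\eps$. Lemma~\ref{lem:rank} then gives, for every $D$,
\begin{equation}\label{eq:Ybounds}
\langle Y_{\mathsf I}(D),D_{\mathsf I}\rangle\le2nh^2,\qquad
\|Y_{\mathsf I}(D)\|_F\le\Tr Y_{\mathsf I}(D)\le2nh/\eps.
\end{equation}

The spaces $\cY_t$ have constant dimension as $D$ varies. Hence \eqref{eq:update} is a continuous map of a compact convex set into itself, and Brouwer's theorem gives a fixed point. At a fixed point, $\langle Y_{\mathsf I},\Delta-D_{\mathsf I}\rangle\le0$ for all $\Delta\in\cK_{\mathsf I}$. This proves \eqref{eq:equil} in case (a).

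In case (b), let $\alpha:=\eps^2/(2n)$. The map $\operatorname{Proj}$ is nonexpansive, so
\[
\|D^{j+1}_{\mathsf I}-\Delta\|_F^2\le\|D^j_{\mathsf I}-\Delta\|_F^2
-2\alpha\langle Y^j_{\mathsf I},\Delta-D^j_{\mathsf I}\rangle+\alpha^2\|Y^j_{\mathsf I}\|_F^2.
\]
Sum over $j$ and use $D^1=0$ and $\|\Delta\|_F^2\le m$. This yields
\[
\overline{\langle Y_{\mathsf I},\Delta-D_{\mathsf I}\rangle}
\le\frac{m}{2\alpha F}+\frac\alpha2\Big(\frac{2nh}{\eps}\Big)^2=2nh^2.
\]
With \eqref{eq:Ybounds}, this proves \eqref{eq:equil}.

\emph{Step 2: a bound for all times.} Fix $\Sigma\in\cS$, and choose $\Delta\in\cK$ with $\Sigma\preceq2(\Sh+\theta^2\Delta)$. For each design covariance $\Gamma$ in use, let
\[
Z:=\Gamma^{-1/2}(\Sh+\theta^2\Delta)\Gamma^{-1/2}.
\]
By \eqref{eq:Gamma} and Lemma~\ref{lem:rank},
\[
Z\preceq I/\eps,\qquad\Tr Z_i\le n+1/\eps,\qquad
\langle G_{\mathsf I},Z\rangle\le2nh+\langle Y_{\mathsf I},\Delta\rangle.
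\]
Take $\Pi$ from Lemma~\ref{lem:maximal}. Each index lies in $h$ intervals, and $h\ge3$. By \eqref{eq:equil},
\begin{equation}\label{eq:trace}
\overline{\Tr\Pi_i}\le2n+2/\eps+2h^3(2nh+4nh^2)\le10nh^5=10/\eps^2.
\end{equation}

\emph{Step 3: an admissible covariance.} We have $N_tZN_t\preceq\Pi$ and $N_tZN_t\preceq I/\eps$. Apply Lemma~\ref{lem:unwhiten} with $\Gamma_0=\Sh+\theta^2\Delta^0$, where $\Delta^0:=h^{-1}\sum_{\mathsf I}D_{\mathsf I}\in\cK$. By \eqref{eq:trace}, the blocks of $\overline\Psi$ have trace at most $40/\eps$. Hence
\[
\Delta':=\big(4\overline{\Delta^0}+\eps\overline\Psi\big)/44\in\cK,\qquad
\Sigma':=\Sh+\theta^2\Delta'\in\cS.
\]
For $t=-1,\dots,T-1$, we obtain
\begin{equation}\label{eq:final}
\overline{\Gamma^{1/2}N_tZN_t\Gamma^{1/2}}\preceq(44/\eps)\,\Sigma'.
\end{equation}
The case $t=-1$ gives $\Sigma\preceq(88/\eps)\Sigma'$. The estimator has error matrices $\overline{E_t}$. By \eqref{eq:cs}, \eqref{eq:proj} and \eqref{eq:final},
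\[
\overline{E_t}\,\Sigma\,\overline{E_t}^\top\preceq\overline{E_t\Sigma E_t^\top}
\preceq(88/\eps)\,E_t'\Sigma'E_t'^\top.
\]
Lemma~\ref{lem:compare} proves (a) and (b).

\emph{Part (c).} The set $\cS$ is a product over the blocks, so the maximizer $\Gamma$ maximizes $\log\det$ in each block. The first-order condition gives $\Tr[\Gamma_i^{-1}\Sigma_i]\le n$, and hence $\Sigma\preceq n\Gamma$, for all $\Sigma\in\cS$. By \eqref{eq:proj}, condition \eqref{eq:dom} holds with $\Sigma'=\Gamma$ and $\rho=n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first turn weighted estimation errors into control costs.

\begin{lemma}\label{lem:reduce}
Suppose that $A_t=A$ is orthogonal, $B_t=I$ and $w_t=0$. Let $\rho$ be either price of an estimator $\phi$, and suppose it is finite. For every projection $\Theta$ and every linear estimator $\phi'$,
\[
J_{e,T-1}(\phi,\Theta)\le\rho\,J_{e,T-1}(\phi',\Theta).
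\]
\end{lemma}

\begin{proof}
For $\rho_e$ this follows from the definition. For $\rho_c$, take $Q_t=0$, $R_t=rI$ and $Q_f=A\Theta A^\top$. Then $S_{T-1}=\Theta/(1+r)$, and \eqref{eq:squares} gives $J_c(\pi^\phi)\ge J_{e,T-1}(\phi,\Theta)/(1+r)$. The policy whose only nonzero input is $u_{T-1}=-A\phi'_{T-1}$ shows that $J_c^*\le J_{e,T-1}(\phi',\Theta)+O(r)$. Let $r\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d:=n_x$ and $\sigma^2:=d^{-1/2}$. The model has a parameter $\tau$. Terms $o(1)$ refer to $\tau\to\infty$ with $d$ fixed, and are uniform in the estimator.

Take $A_0=B_0=I$, $w_0=0$, and $x:=x_0\sim\cN(0,\tau I)$ with radius $0$. The output is $(x+v^1,\tau x+v^2)$. The noise $(v^1,v^2)$ has nominal covariance $\operatorname{diag}(\tau^{-1}I,\tau^2\sigma^2I)$ and radius $1$. Write $y^1:=x+v^1$ and $y^2:=x+v^2/\tau$.

By Minkowski's inequality, the estimate $y^1$ has worst-case risk at most $1+o(1)$ for $\Theta=I$. Likewise, $y^2$ has worst-case risk at most $\sigma^2+o(1)$ for $\Theta=aa^\top$ with $\|a\|=1$. Neither bound uses the zero-mean constraint.

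Suppose that $\phi$ has price $\rho\le\sqrt d$ in any of the senses in the theorem. For control, use the costs of Lemma~\ref{lem:reduce} with $r$ sufficiently small, and note that the cost is at least $\E\|x+u_0\|_\Theta^2$. In each case there are affine maps $g_I$ and $g_a$ such that, under every admissible law,
\begin{equation}\label{eq:two}
\E\|g_I(\phi_0)-x\|^2\le\rho+o(1),\qquad
\E\big(a^\top(g_a(\phi_0)-x)\big)^2\le\rho\sigma^2+o(1).
\end{equation}
For large $\tau$, the linear part of $g_I$ is invertible. Otherwise some direction of $x$ would have squared error at least $\tau$. With $\psi:=g_I(\phi_0)$, we can therefore write $a^\top g_a(\phi_0)=b_a^\top\psi+c_a$. Then
\begin{equation}\label{eq:split}
a^\top(g_a(\phi_0)-x)=(b_a-a)^\top x+c_a+b_a^\top(\psi-x).
\end{equation}
By \eqref{eq:two}, $\sqrt\tau\|b_a-a\|=O(1+\|b_a\|)$. Thus $b_a=a+o(1)$.

Let $\Pd_a$ be the admissible law obtained by adding $sa$ to the nominal $v^1$, where $s$ is an independent uniform sign. Multiply \eqref{eq:split} by $s$ and take expectations. The first two terms on the right vanish, so \eqref{eq:two} gives
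\[
\E_{\Pd_a}[s\,a^\top(\psi-x)]\le\sqrt\rho\,\sigma+o(1).
\]
Define the function of the output $f:=y^1-\psi$, and let $\E_0$ denote the nominal expectation. We have shown that
\begin{equation}\label{eq:f}
\E_{\Pd_a}[s\,a^\top f]\ge1-\sqrt\rho\,\sigma-o(1),\qquad\E_0\|f\|^2\le\rho+o(1).
\end{equation}

Now let $a$ and $a'$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Let $L_a$ be the likelihood ratio, relative to the nominal output law, of shifting $y^1$ by $a$. A Gaussian calculation gives $\E_0[L_aL_{a'}]=\exp(\beta a^\top a')$. Here $1/\beta$ is the nominal conditional variance of a coordinate of $y^1$ given $y^2$, so $\beta=\sqrt d+o(1)$.

The average over $a$ of the first expectation in \eqref{eq:f} equals $\E_0[f^\top\mu]$, where $\mu:=\E_a[aL_a]$. Moreover,
\[
\E_0\|\mu\|^2=\E\big[a^\top a'\,e^{\beta a^\top a'}\big]
=\tanh(\beta/d)\cosh^d(\beta/d)
\le\frac\beta d\,e^{\beta^2/(2d)}=\sqrt{e/d}+o(1).
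\]
The Cauchy--Schwarz inequality and \eqref{eq:f} yield
\[
1\le\sqrt\rho\,d^{-1/4}(1+e^{1/4})+o(1).
\]
Since $(1+e^{1/4})^2<6$, we get $\rho\ge\sqrt d/6$ for large $\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:radius}}\label{app:radius}

\begin{proof}[Proof of part (a)]
Blocks with $\sigma_i=0$ are zero-dimensional by our convention. For $\Sigma\in\cS$, the eigenvalues $\lambda_j$ of $\Sigma_i$ satisfy $\sum_j(\sqrt{\lambda_j}-\sigma_i)^2\le\theta_i^2$. Raise every eigenvalue below $\sigma_i^2$ to $\sigma_i^2$. This gives $\Sigma'\in\cS$ with $\Sigma\preceq\Sigma'$, and $Z:=\Sh^{-1/2}\Sigma'\Sh^{-1/2}$ satisfies $I\preceq Z\preceq\Lambda I$.

For such $Z$, the Kantorovich inequality states that $\|g\|_Z^2\|g\|_{Z^{-1}}^2\le\rho_\kappa\|g\|^4$ for all $g$. For $g=N_tf$, we obtain
\[
\|g\|_Z^2\|g\|^2_{Z^{-1}}\le\rho_\kappa(g^\top f)^2\le\rho_\kappa\|g\|^2_{Z^{-1}}\|f\|_Z^2.
\]
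Thus $N_tZN_t\preceq\rho_\kappa Z$. Now apply \eqref{eq:proj} with $\Gamma=\Sh$, and Lemma~\ref{lem:compare}.
\end{proof}

\begin{proof}[Proof of part (b)]
\emph{The model.} Fix $T\ge3$, $d\ge1$ and $\tau>0$. The state has one component $x^e\in\mathbb R^d$ for each edge $e=\{i,j\}$ of the complete graph on $\mathbb Z_T$. Let
\[
(Ax)^{\{i,j\}}:=x^{\{i+1,j+1\}},\qquad B:=I,\qquad Cx:=(x^e)_{e\ni0}.
\]
Let $w_t=0$, and let $x_0\sim\cN(0,\tau I)$ with radius $0$. Each $v_t$ has nominal law $\cN(0,I)$ and radius $\kappa$. The output $\eta_t$ reads the components $x_0^e$ with $e\ni t$. So the edge $\{i,j\}$ is read exactly twice, at times $i$ and $j$. Since $A$ is orthogonal, estimating $\xi_{T-1}$ is equivalent to estimating $x_0$.

Choose a coordinate vector $a_e\in\mathbb R^d$ for every edge, and a vertex $c$. Let $\Theta_{c,a}$ project onto the $T-1$ coordinates $a_e^\top x_0^e$ with $e\ni c$.

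\emph{An estimator that knows the weight.} For each edge $\{c,j\}$, give weight $\alpha:=\Lambda/(1+\Lambda)$ to the reading at time $c$, and weight $1-\alpha$ to the reading at time $j$. By independence and Minkowski's inequality, the worst-case risk divided by $T-1$ is at most
\begin{equation}\label{eq:aware}
\alpha^2\Big(1+\frac{\kappa}{\sqrt{T-1}}\Big)^2+(1-\alpha)^2\Lambda.
\end{equation}
This tends to $\Lambda/(1+\Lambda)$ as $T\to\infty$.

\emph{A scalar problem.} Let $X\sim\cN(0,\tau)$ have two readings $Y_1,Y_2$. Their independent Gaussian errors have variances $(1,\Lambda)$ or $(\Lambda,1)$, with equal probability. Let $b_\tau$ be the Bayes risk for estimating $X$.

Under the two hypotheses, let $p_1,p_2$ be the densities of the readings and $\mu_1,\mu_2$ the posterior means. Both hypotheses have posterior variance $s_\tau=(1/\tau+1+1/\Lambda)^{-1}$. Therefore
\[
b_\tau\ge s_\tau+\frac14\int(\mu_1-\mu_2)^2\min\{p_1,p_2\},\qquad
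\mu_1-\mu_2=s_\tau(1-1/\Lambda)(Y_1-Y_2).
\]
Under both hypotheses, $Y_1-Y_2\sim\cN(0,1+\Lambda)$. Given this difference, $(Y_1+Y_2)/2$ is Gaussian under each hypothesis. The two conditional variances are equal and at least $\tau$, and the conditional means do not depend on $\tau$. So the conditional laws approach each other in total variation as $\tau\to\infty$. By dominated convergence,
\begin{equation}\label{eq:scalar}
\liminf_{\tau\to\infty}b_\tau\ge\frac{\Lambda}{1+\Lambda}+\frac{(\Lambda-1)^2}{4(1+\Lambda)}=\frac{1+\Lambda}4.
\end{equation}

\emph{An estimator that does not know the weight.} Let $\Pd_{c,a}$ be the following admissible law. At each time $j\ne c$, multiply the nominal noise in coordinate $a_e$ of the edge $e=\{c,j\}$ by $1+\kappa$. Leave all other noise unchanged. Draw $c$ and all $a_e$ independently and uniformly.

Fix an edge $e=\{i,j\}$ and condition on $a_e$. For the coordinate $a_e^\top x_0^e$ and its two readings, the cases $c=i$ and $c=j$ are the two hypotheses of the scalar problem. Under either hypothesis, the remaining data are independent of these three variables. Let $\nu_i$ and $\nu_j$ be the laws of the remaining data, averaged over the other vectors $a_{e'}$.

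On each other perturbed edge, the likelihood ratio to the nominal law is an average of $d$ terms. Under the nominal law these terms are independent and identically distributed with mean one. Their average tends to one in $L^1$ as $d\to\infty$. For fixed $T$ and $\tau$, the total variation distance $\delta_d$ between $\nu_i$ and $\nu_j$ therefore tends to zero. By symmetry, $\delta_d$ does not depend on $e$ or $a_e$.

Apply the scalar bound for each value of the remaining data, and integrate against $\min\{\nu_i,\nu_j\}$. For any estimator, the risks on this coordinate under $c=i$ and $c=j$ sum to at least $2(1-\delta_d)b_\tau$. Now sum over the $T(T-1)/2$ edges and average over $c$. For some $(c,a)$, the risk for the weight $\Theta_{c,a}$ under $\Pd_{c,a}$ is at least $(T-1)(1-\delta_d)b_\tau$.

By Lemma~\ref{lem:reduce}, both prices are at least $(1-\delta_d)b_\tau$ divided by \eqref{eq:aware}. Let $d$, then $\tau$, and then $T$ tend to infinity. By \eqref{eq:scalar}, the limiting lower bound is at least
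\[
\frac{1+\Lambda}{4}\cdot\frac{1+\Lambda}{\Lambda}=\rho_\kappa.\qedhere
\]
\end{proof}

\end{document}
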